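# Exact Certified Radii for Adaptively Mixed Classifiers via Optimal Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Anderson, Kim, and Sojoudi certified a convex combination of an arbitrary accurate classifier and one Lipschitz classifier. Their radius needs a mixing weight above $1/2$ everywhere, and it stays bounded however confident the robust model is. We extend their theorem to input-dependent weights and to any number of robust models consulted in sequence, and we determine the exact certified radius in this setting. The radius solves a scalar optimal stopping problem, and no larger one follows from the same information. With decreasing Gaussian noise, the mixing networks can be arbitrary, and the certificate depends on the noise levels actually used at the clean input. It can exceed the radii of Bai et al. and of adaptive randomized smoothing by unbounded factors.

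## 1. Introduction

Robust classifiers usually lose clean accuracy. Bai et al. [1] recover much of it by mixing the probabilities of an accurate model $g$ and a robust model $h$. Their main theorem certifies the mixture without any assumption on $g$.

That theorem treats one robust model and a fixed weight $\alpha$. The best empirical results in [1], however, use an input-dependent weight $\alpha(x)$, which the theorem covers only through a uniform lower bound above $1/2$. A mixture that relies on $g$ at difficult inputs therefore gets no certificate at easy ones.

We view mixing as a sequential experiment. A procedure collects stable observations of the input until it either votes for a class or hands the input over to $g$. The certificate is computed from the joint distribution of when it stops and what it does. The paper has two parts.

- Section 3 gives the exact certified radius for all such procedures, in any norm (Theorem 3.4). The main theorem of [1] is a special case of a relaxation of this result.
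- Section 4 runs arbitrary mixing networks on progressively less noisy copies of the input. It gives a certificate in terms of two barriers for a Gaussian random walk, followed by closed forms, a finite-sample version, and a clean accuracy guarantee.

The resulting certificate has three advantages.

- It uses the mixing weight only at the clean input. Elsewhere the weight may be arbitrarily small.
- It charges a sensitive model according to how often that model is reached.
- It is attained in every perturbation direction.

## 2. Background and Related Works

### 2.1. Notations

There are $c$ classes, and $\|\cdot\|$ is any norm on $\mathbb R^d$. The models $f,g,h$ output probability vectors, and $e_j$ is the one-hot vector of class $j$. We write $\Phi$ for the standard normal distribution function and $s_\pm=\max\{\pm s,0\}$. All maps are measurable.

### 2.2. Mixed Classifiers

Let $f=\alpha h+(1-\alpha)g$ with $\alpha\in[\frac12,1]$, and let $y$ be the top class of $h(x)$. By [1, Theorem 3.5], $y$ remains a top class of $f$ within the radius

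$$
\min_{i\ne y}\frac{\alpha\,(h_y(x)-h_i(x))+\alpha-1}{\alpha\,(\operatorname{Lip}(h_y)+\operatorname{Lip}(h_i))}. \tag{1}
$$

If $h$ is obtained by Gaussian smoothing at level $\sigma$, then [1, Theorem A.2] gives the $\ell_2$ radius

$$
\frac\sigma2\Big(\Phi^{-1}\big(\alpha h_y(x)\big)-\Phi^{-1}\big(\alpha\max_{i\ne y}h_i(x)+1-\alpha\big)\Big). \tag{2}
$$

MixedNUTS [2] transforms the logits before mixing and relies on the same guarantees. Zhang et al. [3] apply (1) when $h$ is a mixture of Lipschitz experts with a Lipschitz router.

### 2.3. Certified Adaptive Defenses

Randomized smoothing [4, 5] uses a single noise level, and it can also certify confidence scores [6]. Letting the level depend directly on $x$ gives poor certificates in high dimension [7].

ACES [8], cascaded smoothing [9], and dual randomized smoothing [10] select among models. They certify the selection and the selected model separately and take the smaller radius. Their classifiers differ from ours, and we claim no pointwise comparison with them.

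The closest result is adaptive randomized smoothing [11], extended by privacy filters in [12]. It certifies multi-step procedures through $f$-differential privacy [13], charging every run the full budget. It applies to the procedures of Section 4, and our radius is never smaller.

### 2.4. Sequential Testing

We use several established ideas. Lemma 3.3 is a form of Blackwell's comparison of experiments [14]. Lagrangian duality was applied to smoothing in [15], and stopping problems with a prescribed stopping distribution are studied in [16]. The noise coupling of Section 4 is Brownian noise reduction [17]. The optimality of time-varying likelihood-ratio barriers goes back to Weiss [18], and calibrating barriers to stagewise probabilities is the error-spending method [19]. Lemma 4.1 proves the variant that we need.

## 3. Using a Stopping Rule to Mix Classifiers

**Definition 3.1.** A *sequential mixer* has stages $k=0,\dots,K$. At stage $k\ge1$ it draws an observation $O_k$ from a kernel $M_k(\cdot\mid x,O_1,\dots,O_{k-1})$. Stage $0$ has no observation. At each stage, a randomized rule that sees only the observations so far either continues or stops with an action $a\in\{0,\dots,c\}$. It must stop by stage $K$. Action $a\ge1$ is a *vote* for class $a$, and action $0$ is a *hand-over* to $g$.

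Let $\tau$ be the stopping stage, and let $\pi_{k,a}(x)$ be the probability of stopping at stage $k$ with action $a$. We call $\pi(x)$ the *stopping table*. The mixed classifier is

$$
f_j(x)=\sum_k\pi_{k,j}(x)+\Big(\sum_k\pi_{k,0}(x)\Big)g_j(x)=\alpha(x)h_j(x)+(1-\alpha(x))g_j(x). \tag{3}
$$

Here $\alpha(x)$ is the probability of a vote, and $h(x)$ is the conditional distribution of that vote. The model $g$ is arbitrary throughout.

The classifier of [1] has $K=1$. It hands over at stage $0$ with probability $1-\alpha$, and otherwise draws a label from $h(x)$ and votes for it.

### 3.1. Exact Certified Robust Radius

For an even log-concave density $\varphi$ with distribution function $F$, put

$$T_r(p)=F(F^{-1}(p)-r),$$

where $F^{-1}(0)$ and $F^{-1}(1)$ are the endpoints of the support. For $s\ge0$, the ratio $\varphi(o-s)/\varphi(o)$ is nondecreasing on the support. Hence the Neyman–Pearson lemma and symmetry give, for every $\chi:\mathbb R\to[0,1]$ and $|s|\le r$,

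$$
\int\chi(o)\varphi(o-s)\,do\ \ge\ T_r\Big(\int\chi(o)\varphi(o)\,do\Big). \tag{4}
$$

Equality holds for $s=r$ and $\chi=\mathbb 1_{(-\infty,F^{-1}(p)]}$.

**Assumption 3.2.** For each $k\ge1$ there is an even log-concave density $\varphi_k$, with associated maps $T_{k,r}$, such that

$$M_k(E\mid z,o)\ge T_{k,\|z-x\|}\big(M_k(E\mid x,o)\big)$$

for all inputs $x,z$, histories $o$, and events $E$.

The usual robust models satisfy this assumption.

- *Lipschitz probabilities.* For the uniform density of height $L$, $T_r(p)=(p-Lr)_+$. The assumption then says that every event has an $L$-Lipschitz probability.
- *Lipschitz logits.* If all logit differences are $L$-Lipschitz, so is the log-odds of every nonempty proper set of labels. Take $F(s)=1/(1+e^{-Ls})$.
- *Gaussian smoothing.* In the $\ell_2$ norm, take $F(s)=\Phi(s/\sigma)$ [4, 5].

Let $\mathcal C$ be the set of concave, positively homogeneous, Lipschitz functions on $[0,\infty)^2$.

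**Lemma 3.3.** *Let probability measures $P,Q$ have densities $p,q$ with respect to $\nu$, and suppose $Q(E)\ge T_r(P(E))$ for every event $E$. Then every $\Psi\in\mathcal C$ satisfies*

$$\int\Psi(p,q)\,d\nu\ \ge\ \int\Psi\big(\varphi(o),\varphi(o-r)\big)\,do.$$

*Proof.* For $\lambda>0$,

$$
\begin{aligned}
\int\min\{\lambda p,q\}\,d\nu&=\inf_E\{\lambda P(E^c)+Q(E)\}\\
&\ge\inf_{b\in[0,1]}\{\lambda(1-b)+T_r(b)\}\ \ge\int\min\{\lambda\varphi(o),\varphi(o-r)\}\,do.
\end{aligned}
$$

The last step follows by splitting the integral at $F^{-1}(b)$. Linear functions $\Psi$ give equality. If $t\mapsto\Psi(1-t,t)$ is piecewise linear, then $\Psi$ is a linear function plus a nonnegative combination of functions $\min\{\lambda u,v\}$, so the claim holds.

In general, approximate $t\mapsto\Psi(1-t,t)$ uniformly by its piecewise linear interpolants, which are concave. A uniform error $\epsilon$ changes each integral by at most $2\epsilon$. $\square$

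Fix an input $x$, a class $y$, and a rival $i\ne y$. Give the actions the payoffs $w_y=1$, $w_i=w_0=-1$, and $w_a=0$ otherwise. Write $\langle w,\pi\rangle=\sum_{k,a}w_a\pi_{k,a}$, and put

$$m_i(x)=\langle w,\pi(x)\rangle=\alpha(x)(h_y(x)-h_i(x))+\alpha(x)-1,\qquad m(x)=\min_{i\ne y}m_i(x).$$

For $r>0$ and real multipliers $\theta=(\theta_{k,a})$, define backwards in $k$

$$
\Psi_k(u,v)=\min\Big\{\min_a\,(w_av-\theta_{k,a}u),\ \int\Psi_{k+1}\big(u\varphi_{k+1}(o),\,v\varphi_{k+1}(o-r)\big)\,do\Big\}, \tag{5}
$$

omitting the integral when $k=K$. Both operations preserve $\mathcal C$, so $\Psi_k\in\mathcal C$. With the convention $\sup\emptyset=0$, set

$$
\Gamma_i(r)=\sup_\theta\big\{\langle\theta,\pi(x)\rangle+\Psi_0(1,1)\big\},\qquad R_y(x)=\sup\big\{r>0:\min_{i\ne y}\Gamma_i(r)>0\big\}.
$$

A *scalar rule* is a rule as in Definition 3.1 whose observations are $\xi_k+s$, for independent $\xi_k\sim\varphi_k$ and a common shift $s$. We denote its table by $\pi^{[s]}$.

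**Theorem 3.4.** *Suppose that Assumption 3.2 holds, and let $r>0$.*

*(a) If $\|z-x\|\le r$, then $f_y(z)-f_i(z)\ge\langle w,\pi(z)\rangle\ge\Gamma_i(r)$.*

*(b) $\Gamma_i(r)$ is the minimum of $\langle w,\pi^{[r]}\rangle$ over all scalar rules with $\pi^{[0]}=\pi(x)$.*

*(c) For every $z$ with $\|z-x\|=r$, some mixed classifier with the same $\varphi_k$, $\pi(x)$, and $g(x)$ has $f_y(z)-f_i(z)=\Gamma_i(r)$.*

*Consequently, $y$ is the unique top class of $f(z)$ whenever $\|z-x\|<R_y(x)$. These data do not imply this conclusion at any $z$ with $\|z-x\|>R_y(x)$.*

*Proof.* (a) The first inequality follows from (3) and $g_y-g_i\ge-1$, as in [1, Lemma 3.2].

For the second, fix $\theta$ and restart the mixer from a history $o=(o_1,\dots,o_k)$, just before its decision at stage $k$. Let $G_k(o)$ be the expectation of $\theta_{\tau,a}$ when later observations are drawn at $x$. Let $H_k(o)$ be the expectation of $w_a$ when they are drawn at $z$. We show by backward induction that

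$$
vH_k(o)-uG_k(o)\ge\Psi_k(u,v)\qquad\text{for all }u,v\ge0. \tag{6}
$$

The decision probabilities at $o$ do not depend on the input. So the left side is a convex combination of the numbers $w_av-\theta_{k,a}u$ and, if $k<K$, of

$$\int\big[v\,q(o')H_{k+1}(o,o')-u\,p(o')G_{k+1}(o,o')\big]\,d\nu(o').$$

Here $p$ and $q$ are densities of $M_{k+1}(\cdot\mid x,o)$ and $M_{k+1}(\cdot\mid z,o)$ with respect to their sum $\nu$. By induction, this integral is at least $\int\Psi_{k+1}(up,vq)\,d\nu$. By Lemma 3.3, that is at least the integral in (5). This proves (6).

At $k=0$ and $u=v=1$, (6) reads $\langle w,\pi(z)\rangle-\langle\theta,\pi(x)\rangle\ge\Psi_0(1,1)$. Taking the supremum over $\theta$ proves (a).

(b) We first realize every scalar rule as a mixer. Given $z$ with $\|z-x\|=r$, choose a linear functional $\ell$ of dual norm $1$ with $\ell(z-x)=r$. At an input $x'$, observe $O_k=\xi_k+\ell(x'-x)$. By (4), Assumption 3.2 holds, and the tables at $x$ and $z$ are $\pi^{[0]}$ and $\pi^{[r]}$.

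Let $\mathcal Z$ be the set of pairs $(\pi^{[0]},\langle w,\pi^{[r]}\rangle)$ over all scalar rules. A rule is described by the conditional probabilities $\chi_{k,a}(o_1,\dots,o_k)$ of stopping at stage $k$ with action $a$. These are nonnegative and sum to one over $(k,a)$. Conversely, any family with these properties almost everywhere defines a rule: divide $\chi_{k,a}$ by $1-\sum_{l<k}\sum_b\chi_{l,b}$ wherever the latter is positive.

Such families form a convex, weak\*-compact subset of $\prod_{k,a}L^\infty(\mathbb R^k)$. The table entries are integrals against fixed $L^1$ densities. Hence $\mathcal Z$ is convex and compact.

For every $\theta$,

$$
\min_{(\pi',\mu')\in\mathcal Z}\{\mu'-\langle\theta,\pi'\rangle\}=\Psi_0(1,1). \tag{7}
$$

Indeed, (6) gives "$\ge$". For equality, use the rule that takes the first minimizing option in (5) at $u=\prod_{l\le k}\varphi_l(o_l)$ and $v=\prod_{l\le k}\varphi_l(o_l-r)$. For this rule, each step of the induction is an equality at these values.

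A rule that ignores its observations can produce any table. Thus $\mu^*=\min\{\mu:(\pi(x),\mu)\in\mathcal Z\}$ exists, and $\mu^*\ge\Gamma_i(r)$ by (a).

Now let $\mu<\mu^*$. Strictly separating $(\pi(x),\mu)$ from the closed convex set $\mathcal Z+(\{0\}\times[0,\infty))$ gives $\theta$ and $\beta\ge0$ with

$$\beta\mu-\langle\theta,\pi(x)\rangle<\min_{(\pi',\mu')\in\mathcal Z}\{\beta\mu'-\langle\theta,\pi'\rangle\}.$$

Since $(\pi(x),\mu^*)\in\mathcal Z$, we have $\beta>0$, and we rescale to $\beta=1$. Then (7) gives $\mu<\Gamma_i(r)$. Hence $\mu^*=\Gamma_i(r)$.

(c) Realize a minimizing scalar rule as above, and redefine $g(z)=e_i$. $\square$

The input dimension does not enter (5). Every choice of $\theta$ gives a valid bound, so the certificate remains sound if the concave maximization is stopped early.

### 3.2. Closed Forms

The first consequence has the shape of (1). It replaces $\alpha$ by $\alpha(x)$, and it replaces the Lipschitz constant by an average over the runs at the clean input.

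**Corollary 3.5.** *Suppose that Assumption 3.2 holds, and put $L_k=\varphi_k(0)$. If $m(x)>0$, then*

$$
R_y(x)\ \ge\ \min_{i\ne y}\frac{\alpha(x)\,(h_y(x)-h_i(x))+\alpha(x)-1}{2\sum_{k\ge1}L_k\,\mathbb P_x(\tau\ge k)}. \tag{8}
$$

*Proof.* Take a minimizing rule from Theorem 3.4(b). The total variation distance between $\xi_k$ and $\xi_k+r$ is $\int_{-r/2}^{r/2}\varphi_k\le L_kr$. Couple these observations maximally and independently over $k$, and give both runs the same internal randomness.

The outcomes agree unless the $k$th observations differ for some $k\le\tau$, where $\tau$ belongs to the unshifted run. The event $\{\tau\ge k\}$ is independent of the $k$th pair. Payoffs differ by at most $2$, so

$$\Gamma_i(r)\ge m_i(x)-2r\sum_kL_k\mathbb P_x(\tau\ge k).\qquad\square$$

To recover (1), fix $i$ and replace $h$ by the two-class model whose first probability is $(1+h_y-h_i)/2$. Do the same for $g$. The margin of the new mixture is $f_y-f_i$. Now apply (8) with $K=1$, $\mathbb P_x(\tau\ge1)=\alpha$, and $2L_1=\operatorname{Lip}(h_y)+\operatorname{Lip}(h_i)$.

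For a fixed weight, the exact radius is also explicit.

**Corollary 3.6.** *Let $f=\alpha h+(1-\alpha)g$ with $\alpha>\frac12$. Suppose that drawing a label from $h$ satisfies Assumption 3.2 with distribution function $F$. Then*

$$\Gamma_i(r)=\alpha\Big[F\big(F^{-1}(h_y(x))-r\big)-F\big(F^{-1}(h_i(x))+r\big)\Big]+\alpha-1.$$

*In particular, with equality when $c=2$,*

$$
R_y(x)\ge\Big(F^{-1}(h_y(x))-F^{-1}\big(\tfrac1{2\alpha}\big)\Big)_+. \tag{9}
$$

*Proof.* In Theorem 3.4(b), condition on reaching stage $1$. Apply (4) to the tests "vote $y$" and "do not vote $i$". Both bounds are attained by voting $y$ on a lower half-line and $i$ on a disjoint upper half-line. This gives the formula. Using $h_i\le1-h_y$ gives (9). $\square$

The validity of this one-stage bound also follows from one-class estimates such as those in [5, 6], combined with [1, Lemma 3.2].

For two classes and uniform $F$, (9) equals the positive part of (1). So (1) cannot be improved there from Lipschitz constants alone. For Gaussian smoothing or Lipschitz logits, (9) tends to infinity as $h_y(x)\to1$. In contrast, (1) stays bounded, and (2) never exceeds $\sigma\Phi^{-1}(\alpha)$.

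## 4. Adaptive Mixing with Arbitrary Mixing Networks

An unrestricted mixing network that reads $x$ itself cannot be certified, because it may output $0$ arbitrarily close to $x$. We therefore let the mixing networks read noisy inputs.

Fix noise levels $\sigma_1>\dots>\sigma_K>0$. Put $t_k=\sigma_k^{-2}$, $t_0=0$, and $\Delta_k=t_k-t_{k-1}$. For a standard Brownian motion $W$ in $\mathbb R^d$, let

$$Z_k=x+W(t_k)/t_k\sim\mathcal N(x,\sigma_k^2I).$$

A *ladder* consists of arbitrary experts $\bar h^k$ and arbitrary mixing networks $\alpha_k:\mathbb R^d\to[0,1]$. At stage $k\ge1$, with probability $\alpha_k(Z_k)$, it votes for a label drawn from $\bar h^k(Z_k)$. Otherwise it continues, or hands over if $k=K$.

The increments $O_k=\Delta_kx+W(t_k)-W(t_{k-1})$ are independent, and $Z_k=(O_1+\dots+O_k)/t_k$. Thus every ladder satisfies Assumption 3.2 in the $\ell_2$ norm, with $\varphi_k$ the density of $\mathcal N(0,1/\Delta_k)$. For another norm, the lower bounds on $\Gamma_i$ and $R_y$ below hold if the ladder is run on features $\psi(x)$ satisfying $\|\psi(x)-\psi(z)\|_2\le\|x-z\|$.

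### 4.1. The Worst-Case Mixing Networks

In the scalar problem, let $S_k=\sum_{l\le k}\Delta_l(\xi_l+s)$. This is a Brownian motion with drift $s$, sampled at time $t_k$. Write $P$ and $Q$ for the laws at $s=0$ and $s=r$, and $\mathbb E$ for expectation under $P$. The likelihood ratio after stage $k$ is

$$\Lambda_k=\exp(rS_k-r^2t_k/2).$$

Let $a_k^-,a_k^+\ge0$ have total sum at most $1$. The *barrier rule* stops with the sign $-$ as soon as $S_k\le b_k^-$, and with the sign $+$ as soon as $S_k\ge b_k^+$. We choose $-\infty\le b_k^-\le b_k^+\le\infty$ successively so that it stops at stage $k$ with sign $\pm$ with $P$-probability $a_k^\pm$. This is possible because $S_k$ has no atoms.

Let $Q^\pm(r)$ be the $Q$-probability that the barrier rule stops with sign $\pm$. The barriers do not depend on $r$, and $Q^\pm(r)$ is obtained by $K$ one-dimensional Gaussian convolutions and truncations.

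**Lemma 4.1.** *Consider any randomized sequential rule that stops at stage $k$ with sign $\pm$ with $P$-probability $a_k^\pm$, and otherwise never stops. Under $Q$, it stops with sign $-$ with probability at least $Q^-(r)$, and with sign $+$ with probability at most $Q^+(r)$.*

*Proof.* Let $\mathcal V$ be the set of nondecreasing $1$-Lipschitz functions on $[0,\infty)$. Let $N_k$ be the event of not having stopped by stage $k$, and define

$$J_k(V)=Q(\text{sign }-\text{ by stage }k)+\mathbb E[V(\Lambda_k);N_k].$$

We show by induction that the barrier rule minimizes $J_k(V)$ for every $V\in\mathcal V$. At $k=0$, every rule has $J_0(V)=V(1)$.

Let $\lambda^-\le\lambda^+$ be the values of $\Lambda_k$ at the two barriers. Define $U\in\mathcal V$ by $U(0)=0$ and

$$U'=1\text{ on }(0,\lambda^-),\qquad U'=V'\text{ on }(\lambda^-,\lambda^+),\qquad U'=0\text{ on }(\lambda^+,\infty).$$

The ratio $\Lambda_k/\Lambda_{k-1}$ has mean one and is independent of the past. Hence $\bar U(\lambda)=\mathbb E\,U(\lambda\Lambda_k/\Lambda_{k-1})$ lies in $\mathcal V$, and

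$$J_k(V)=J_{k-1}(\bar U)+\sum_{e\in\{-,\,\mathrm{cont},\,+\}}\mathbb E\big[D_e(\Lambda_k);\ \text{choice }e\text{ is made at stage }k\big].$$

Here "cont" means not stopping, and $D_-(\lambda)=\lambda-U(\lambda)$, $D_{\mathrm{cont}}=V-U$, $D_+=-U$.

The barrier rule minimizes the first term by induction. In the sum, each choice has the same probability under all the rules considered. Since $0\le V'\le1$, the functions $D_-$, $D_{\mathrm{cont}}$, and $D_+$ are globally minimal at every point of $(0,\lambda^-)$, $(\lambda^-,\lambda^+)$, and $(\lambda^+,\infty)$, respectively. Up to null sets, the barrier rule makes each choice only on the corresponding interval. So it minimizes the sum as well.

Finally, $V=0$ gives the first claim. For $V(\lambda)=\lambda$, we have $J_K(V)=1-Q(\text{sign }+)$, which gives the second. $\square$

**Theorem 4.2.** *For a ladder, take $a_k^-=\pi_{k,y}(x)$ and $a_k^+=\pi_{k,i}(x)+\pi_{k,0}(x)$. Then*

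$$\Gamma_i(r)\ge Q^-(r)-Q^+(r).$$

*Equality holds if no class other than $y$ and $i$ receives votes before stage $K$, and in particular if $c=2$. In that case, the classifier in Theorem 3.4(c) can be chosen to be a ladder.*

*Proof.* Apply Lemma 4.1 to a minimizing rule from Theorem 3.4(b). Regard action $y$ as $-$, actions $i$ and $0$ as $+$, and other votes as never stopping. This gives the inequality.

Under the extra condition, the barrier rule can reproduce the table $\pi(x)$. At stage $K$, split its upper exit between $i$ and $0$, and its remaining mass among the other classes, by independent randomization. Its expected payoff under $Q$ is $Q^-(r)-Q^+(r)$.

Its decision at stage $k$ depends only on $S_k$. Substituting $S_k=t_k\langle z-x,Z_k-x\rangle/r$ and setting $g(z)=e_i$ gives the required ladder. $\square$

In the equality case, the least robust mixing networks therefore continue on a slab perpendicular to the attack.

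### 4.2. Computing the Certificate

Let $A_k$ be the probability at $x$ of a vote for $y$ by stage $k$. Let $B_k$ be the maximum over $i\ne y$ of the probability that, by stage $k$, there is either a vote for $i$ or no vote.

**Corollary 4.3.** *Every ladder satisfies*

$$
R_y(x)\ge\frac{\sigma_k}2\big(\Phi^{-1}(A_k)-\Phi^{-1}(B_k)\big)\ge\sigma_k\Phi^{-1}(A_k)\quad\text{for every }k\text{ with }A_k>B_k, \tag{10}
$$

*and*

$$
R_y(x)\ge\frac{m(x)}{2\sqrt2\;\mathbb E_x[1/\sigma_\tau]}. \tag{11}
$$

*Proof.* Take a minimizing scalar rule. Let $E$ be the event of a vote for $y$ by stage $k$, and $E'$ the event of a vote for $i$ or no vote by then. The payoff is at least $\mathbb 1_E-\mathbb 1_{E'}$. The Neyman–Pearson lemma for the first $k$ observations gives

$$\Gamma_i(r)\ge\Phi\big(\Phi^{-1}(A_k)-r/\sigma_k\big)-\Phi\big(\Phi^{-1}(B_k)+r/\sigma_k\big).$$

Together with $B_k\le1-A_k$, this proves (10).

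For (11), we first derive an elementary inequality of Burkholder–Davis–Gundy type. Since $\Delta_k/\sqrt{t_k}\le2(\sqrt{t_k}-\sqrt{t_{k-1}})$, the process $S_k^2/\sqrt{t_k}-2\sqrt{t_k}$, started at $0$, is a $P$-supermartingale. Optional stopping and the Cauchy–Schwarz inequality give $\mathbb E|S_\tau|\le\sqrt2\,\mathbb E\sqrt{t_\tau}$. Also $\mathbb ES_\tau=0$, so $\mathbb E(S_\tau)_-=\frac12\mathbb E|S_\tau|$.

For $b\ge0$, we have $(1-e^{a-b})_+\le a_-+\min\{1,b\}\le a_-+\sqrt b$. Since $\mathbb E\Lambda_\tau=1$,

$$\mathbb E|\Lambda_\tau-1|=2\,\mathbb E(1-\Lambda_\tau)_+\le r\,\mathbb E|S_\tau|+\sqrt2\,r\,\mathbb E\sqrt{t_\tau}\le2\sqrt2\,r\,\mathbb E\sqrt{t_\tau}.$$

The payoffs lie in $[-1,1]$, so $\Gamma_i(r)\ge m_i(x)-\mathbb E|\Lambda_\tau-1|$. This proves (11). $\square$

The case $k=K$ of (10) is the radius of adaptive randomized smoothing [11], with hand-overs counted for the rival class.

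For $K=1$ and a constant mixing network, (10) is exactly (2). Thus (2) pays for a mixing network that reacts to the noise. A fixed-weight mixture hands over before observing anything. Postponing that hand-over to stage $1$ preserves the payoff of any scalar rule, so the exact radius of Corollary 3.6 is never below (2).

In practice, the table is estimated by sampling. Lower bounds on the $A_k$ suffice.

**Corollary 4.4.** *Let $0=A'_0\le A'_1\le\dots\le A'_K$ with $A'_k\le A_k$. Form the barrier rule with $a_k^-=A'_k-A'_{k-1}$ and $a_k^+=0$. If $Q^-(r)>\frac12$, then $R_y(x)\ge r$.*

*Proof.* Take a minimizing scalar rule, and put $A_0=0$. When it votes $y$ at stage $l$, draw $\zeta$ uniformly from $(A_{l-1},A_l]$. Stop with sign $-$ at the first $k$ with $\zeta\le A'_k$, if there is one. In all other cases, never stop.

Because $\zeta>A'_{l-1}$, we have $k\ge l$, so this is a sequential rule. Its stopping probabilities under $P$ are $a_k^-$. Lemma 4.1 gives $Q(\text{vote }y)\ge Q^-(r)$, and hence $\Gamma_i(r)\ge2Q^-(r)-1>0$. $\square$

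Choose $y$ in advance, and let $\widehat A_k$ be the empirical frequencies in $n$ independent runs. These are values of an empirical distribution function, so $\mathbb P(\max_k|\widehat A_k-A_k|>\epsilon)\le2e^{-2n\epsilon^2}$ by [20]. Therefore

$$A'_k=\Big(\widehat A_k-\sqrt{\log(2/\gamma)/(2n)}\Big)_+$$

is valid with probability at least $1-\gamma$, for any $K$ and $d$.

### 4.3. Mixing Networks That Achieve Accuracy and Robustness Together

Bai et al. [1, Theorem 4.1] construct a good weight $\alpha(x)$ from the true label, assuming that the perturbation balls of different classes are disjoint. The following counterpart needs no separation and comes with certificates.

Let $(X,Y)$ have any distribution, and let $p^k(z)$ be the conditional distribution of $Y$ given $Z_k=z$. Fix $\eta\in(0,\frac12)$. As in Chow's reject rule [21], let the ladder vote for the top class of $p^k(Z_k)$ as soon as that class has probability at least $1-\eta$. Put

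$$C_k(x,y)=\mathbb P_x\big(p^k_y(Z_k)\ge1-\eta\big).$$

This is the probability that expert $k$, run alone, is confident and correct.

**Theorem 4.5.** *Suppose that $g$ has one-hot outputs. Then the clean error of $f$ exceeds that of $g$ by at most $2\eta$. Moreover, for each $s>0$, with probability at least $1-\eta/s$,*

$$R_Y(X)\ge\max_k\ \sigma_k\,\Phi^{-1}\big((C_k(X,Y)-s)_+\big).$$

*Proof.* The Gaussian differences $Z_l-Z_k$, for $l<k$, are uncorrelated with $W(t_k)$. They are therefore jointly independent of $(X,Y,Z_k)$, so $p^k(Z_k)$ is also the conditional distribution of $Y$ given $Z_1,\dots,Z_k$.

Each vote is thus wrong with conditional probability at most $\eta$. Let $\omega(x,y)$ be the probability at $x$ of a vote other than $y$. A run votes at most once, so $\omega(X,Y)$ has mean at most $\eta$.

If $g(x)=e_y$, then $f_y(x)=1-\omega(x,y)$, and an error requires $\omega(x,y)\ge\frac12$. Markov's inequality gives the first claim.

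If $p^k_y(Z_k)\ge1-\eta$, then some vote has been cast by stage $k$. Hence $A_k\ge C_k-\omega$ for all $k$. Markov's inequality and (10) give the second claim. $\square$

Neither loss grows with the number of experts.

## 5. Numerical Examples

These examples evaluate the formulas above and involve no trained networks.

**Fixed weight.** Take two classes, Gaussian smoothing with $\sigma=1$, and $\alpha=0.79$, a weight used in [1]. We evaluate (1) with the sharp Lipschitz constant $1/\sqrt{2\pi}$.

| $h_y(x)$ | Radius (1) | Radius (2) | Exact radius (9) |
|---|---|---|---|
| 0.9 | 0.67 | 0.56 | 0.94 |
| 0.99 | 0.90 | 0.78 | 1.99 |
| 0.999 | 0.92 | 0.80 | 2.75 |

**Two experts.** Let $\sigma_1=1$ and $\sigma_2=0.25$. Suppose that $90\%$ of the runs vote $y$ at stage $1$, another $9\%$ vote $y$ at stage $2$, and the rest hand over. The bound of [11] is $0.25\,\Phi^{-1}(0.99)\approx0.58$. Our radius is at least $\Phi^{-1}(0.9)\approx1.28$. The ratio is unbounded as $\sigma_2\to0$.

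**Beyond the best single level.** Let $\sigma_1=\sigma_2/\epsilon$ with $0<\epsilon<\frac12$. At stage $1$, let $y$ and its rival receive votes with probabilities $\frac12$ and $\frac12-\epsilon$. Let the remaining runs vote $y$ at stage $2$. The best bound in (10) is $\sigma_2\Phi^{-1}(\frac12+\epsilon)=O(\epsilon\sigma_2)$.

On the other hand, $m(x)=2\epsilon$ and $\mathbb E_x[1/\sigma_\tau]\le2\epsilon/\sigma_2$, so (11) gives $R_y(x)\ge\sigma_2/(2\sqrt2)$. The exact radius can thus exceed all the fixed-budget bounds (10) by an arbitrarily large factor.

## 6. Conclusions

We determined the exact certified radius of a classifier that consults robust models in sequence and may fall back on an arbitrary accurate model. The result contains both certificates of Bai et al. and allows input-dependent weights with no uniform lower bound. For Gaussian ladders, it requires no regularity of the experts or the mixing networks.

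Exactness is relative to the stopping table and Assumption 3.2, so further information about a particular network may certify more. How much trained ladders gain on image benchmarks remains to be tested.

## References

[1] Y. Bai, B. G. Anderson, A. Kim, and S. Sojoudi, *Improving the accuracy-robustness trade-off of classifiers via adaptive smoothing*, SIAM J. Math. Data Sci., 2024. Numbering follows arXiv:2301.12554.

[2] Y. Bai, M. Zhou, V. M. Patel, and S. Sojoudi, *MixedNUTS: Training-free accuracy-robustness balance via nonlinearly mixed classifiers*, TMLR, 2024.

[3] X. Zhang, K. Xu, Z. Hu, and R. Wang, *Optimizing robustness and accuracy in mixture of experts: A dual-model approach*, ICML, 2025.

[4] J. Cohen, E. Rosenfeld, and J. Z. Kolter, *Certified adversarial robustness via randomized smoothing*, ICML, 2019.

[5] H. Salman et al., *Provably robust deep learning via adversarially trained smoothed classifiers*, NeurIPS, 2019.

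[6] A. Kumar, A. Levine, S. Feizi, and T. Goldstein, *Certifying confidence via randomized smoothing*, NeurIPS, 2020.

[7] P. Súkeník, A. Kuvshinov, and S. Günnemann, *Intriguing properties of input-dependent randomized smoothing*, ICML, 2022.

[8] M. Z. Horváth, M. N. Müller, M. Fischer, and M. Vechev, *Robust and accurate – compositional architectures for randomized smoothing*, arXiv:2204.00487, 2022.

[9] J. Jeong and J. Shin, *Multi-scale diffusion denoised smoothing*, NeurIPS, 2023.

[10] C. Sun, Y. Mao, and M. Vechev, *Dual randomized smoothing: Beyond global noise variance*, ICLR, 2026.

[11] S. Lyu, S. Shaikh, F. Shpilevskiy, E. Shelhamer, and M. Lécuyer, *Adaptive randomized smoothing: Certified adversarial robustness for multi-step defences*, NeurIPS, 2024.

[12] F. Shpilevskiy et al., *Adaptive diffusion denoised smoothing*, arXiv:2507.08163, 2025.

[13] J. Dong, A. Roth, and W. J. Su, *Gaussian differential privacy*, J. R. Stat. Soc. Ser. B, 2022.

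[14] D. Blackwell, *Equivalent comparisons of experiments*, Ann. Math. Statist., 1953.

[15] K. Dvijotham et al., *A framework for robustness certification of smoothed classifiers using f-divergences*, ICLR, 2020.

[16] M. Beiglböck, M. Eder, C. Elgert, and U. Schmock, *Geometry of distribution-constrained optimal stopping problems*, Probab. Theory Related Fields, 2018.

[17] J. Whitehouse et al., *Brownian noise reduction: Maximizing privacy subject to accuracy constraints*, NeurIPS, 2022.

[18] L. Weiss, *Testing one simple hypothesis against another*, Ann. Math. Statist., 1953.

[19] K. K. G. Lan and D. L. DeMets, *Discrete sequential boundaries for clinical trials*, Biometrika, 1983.

[20] P. Massart, *The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality*, Ann. Probab., 1990.

[21] C. K. Chow, *On optimum recognition error and reject tradeoff*, IEEE Trans. Inform. Theory, 1970.
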